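# Operator scaling has finite polynomial complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov and Vial found a few augmented barrier functions whose analytic center can be computed with an amount of work independent of the data. We prove that the general operator scaling problem has this property too. Given $m$ complex $n\times n$ matrices, a deterministic method either detects that the associated barrier is unbounded below or minimizes it within $\epsilon$, using $\mathrm{poly}(n)\,(m+\ln\ln(1/\epsilon))$ operations. If the data are indecomposable, a second method computes the analytic center itself with relative accuracy $\epsilon$, within a bound of the same form. Neither bound involves a condition number or a spectral gap. The operations are exact real arithmetic, comparisons and extraction of real roots; no bit complexity is claimed. In this model the dependence on $\epsilon$ in the second result is optimal.

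**Keywords** Augmented barrier, finite methods, operator scaling, completely positive maps.

## 1 Introduction

An augmented barrier is the sum of a logarithmic barrier for a cone and a quadratic form. Nesterov and Vial [20] observed that its minimizer, the *analytic center*, can sometimes be computed in a number of steps that is polynomial in the dimension, doubly logarithmic in the accuracy, and independent of the data. They called this *finite polynomial complexity* and hoped for further examples. Their main semidefinite example is

$$\min_{X\succ0}\ \sum_k\langle A_kXA_k,X\rangle-\ln\det X,\qquad A_k\succeq0. \tag{1.1}$$

Positivity of the $A_k$ makes this problem convex and supplies the starting point $(\sum A_k)^{-1}$.

Now let $A_1,\dots,A_m$ be arbitrary complex $n\times n$ matrices, put $T(X)=\sum A_kXA_k^*$, and consider

$$\phi=\inf_{X,Y\succ0}\ \big[\Phi(X,Y)\equiv\langle T(X),Y\rangle-\ln\det X-\ln\det Y\big]. \tag{1.2}$$

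At a minimizer the matrices $B_k=Y^{1/2}A_kX^{1/2}$ form a *doubly stochastic* tuple: $\sum B_kB_k^*=\sum B_k^*B_k=I$. Thus (1.2) is the operator scaling problem of Gurvits [11], which underlies algorithms for noncommutative rank [8] and Brascamp–Lieb constants [9]. It is not convex, and its infimum need not be attained. The data are *indecomposable* if $\dim\sum A_kU>\dim U$ for every subspace $U$ with $0<\dim U<n$. In that case the minimizer exists and is unique up to $(X,Y)\to(cX,Y/c)$ [11, 15].

> *Does operator scaling have finite polynomial complexity?*

The answer is yes. Count exact arithmetic operations on real numbers, comparisons, and real roots of order at most $4n^2$. Then $\mathrm{poly}(n)\,(m+\ln\ln(1/\epsilon))$ deterministic operations suffice for each of the following tasks.

- For arbitrary data, detect that $\phi=-\infty$ or find a point with $\Phi(X,Y)\le\phi+\epsilon$ (Theorem 2).
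- For indecomposable data, find $X,Y$ within a factor $1\pm\epsilon$, in the semidefinite order, of an exact minimizer (Theorem 3).

The second task is much stronger than the first. The curvature of $\Phi$ can be arbitrarily small, so an $\epsilon$-minimizer can be arbitrarily far from the center.

The best published general bounds for (1.2) known to us are polynomial in $n$, $m$, the bit length of the data and $\ln(1/\epsilon)$; see [1], and [4, 12] for later developments. Faster convergence is known under a spectral gap assumption [16]. Data-independent bounds are known for scaling matrices [17] and frames [6]. They are linear in $\ln(1/\epsilon)$ and control a residual. The recent doubly logarithmic iteration bound for $M$-matrices [18] depends on a condition number. Our results remove the dependence on the data from the general problem, improve the dependence on $\epsilon$ exponentially, and control the solution itself.

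The difficulty comes from approximate symmetries, that is, matrices which almost commute with the doubly stochastic tuple. They are the flat directions of $\Phi$. For scalar matrix scaling they are spanned by projections onto sets of coordinates. For operators they form an unknown, approximately closed, noncommutative algebra. Our main tool is a rational formula, (2.6), for the part of the tuple that breaks these symmetries. We use it first to cross a gap in the spectrum of the Hessian with superlinear speed. We then use an equivariant version to close an arbitrarily large gap while hardly moving the center. The first use is in the spirit of the layered steps of Vavasis and Ye [23], and the underlying picture is Luna's slice theorem [19]. Renegar [22] obtained doubly logarithmic bounds in the presence of clusters for zeros of polynomials.

Section 2 develops the local geometry of (1.2), and Section 3 constructs a starting point. The two main theorems are proved in Sections 4 and 5. Section 6 gives applications. Section 7 contains a lower bound and discusses the model.

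## 2 Augmented barriers of completely positive maps

Let $n\ge2$ and $\nu=2n$. Since $\Phi$ depends only on $T$, a QR factorization reduces $m$ to at most $n^2$ in $O(mn^4)$ operations. We do this whenever necessary and assume $m\le2n^2$. The letters $C$ and $\Gamma$ denote bounds of the form $\mathrm{poly}(n)$ and $2^{\mathrm{poly}(n)}$, which may change from line to line. In Sections 2 and 4, $O(\cdot)$ hides a factor $C$.

Let $\mathcal A$ be the algebra of $\nu\times\nu$ matrices with two diagonal blocks of size $n$, and let $\theta=\mathrm{diag}(I,-I)$. We represent the data by the tuple $v$ with components $v_k=\begin{pmatrix}0&A_k\\0&0\end{pmatrix}$. Such tuples form a space $\mathcal V$. Matrices and tuples carry the Frobenius norm, and linear maps between them the operator norm.

For invertible $g=\mathrm{diag}(L,R^{-1})$, the *scaling* $gvg^{-1}$ represents $(LA_kR)$. It corresponds to the point $(X,Y)$ with $g^*g=\mathrm{diag}(Y,X^{-1})$. Our methods move between scalings and accumulate $g$. For Hermitian $H\in\mathcal A$ put

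$$f_v(H)=\|e^{H/2}ve^{-H/2}\|^2-\langle\theta,H\rangle,\qquad\Delta(v)=f_v(0)-\inf f_v .$$

For a scaling of the data, $\Delta$ equals $\Phi(X,Y)-\phi$. The gradient of $f_v$ at zero is $\mu(v)=\sum[v_k,v_k^*]-\theta$, which vanishes exactly at doubly stochastic tuples. If $\phi>-\infty$, some sequence of scalings converges to such a tuple [11].

Write $D_vx=[x,v]$ and $q_v(x)=\|D_vx\|$ for $x\in\mathcal A$. In an eigenbasis of a Hermitian $x$,

$$q_v(x)^2=\sum w_{ij}(x_i-x_j)^2,\qquad w_{ij}=\sum_k|(v_k)_{ij}|^2. \tag{2.1}$$

Hence applying an $L$-Lipschitz function to $x$ multiplies $q_v(x)$ by at most $L$. If $v$ is indecomposable, a dimension count shows that $q_v(P)>0$ for every orthogonal projection $P\ne0,I$ in $\mathcal A$. If $a$ is doubly stochastic, then

$$\|Pa(I-P)\|^2-\|(I-P)aP\|^2=\langle\theta,P\rangle\in\mathbb Z. \tag{2.2}$$

In particular, both sides vanish when $q_a(P)<1$.

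Every Hermitian $H$ can be written as $h_{\min}I+\sum\gamma_jP_j$. Here the $\gamma_j$ are the gaps between consecutive distinct eigenvalues, and $P_j$ projects onto the eigenvalues above the $j$th gap. We call $P_j$ a *cut* of *width* $\gamma_j$. Put $\tilde H=\sum\min(\gamma_j,1)P_j$; a similar shrinking of gaps is used in [6]. Let $d_{ij}=h_i-h_j$ and $\tilde d_{ij}=\tilde h_i-\tilde h_j$. These numbers have the same sign, and

$$\min(|d_{ij}|,1)\le|\tilde d_{ij}|\le\min(|d_{ij}|,\nu),\qquad e^{d_{ij}}\ge1+\tilde d_{ij}. \tag{2.3}$$

**Lemma 1** *Let $v$ be indecomposable, $\Delta=\Delta(v)$, let $H$ minimize $f_v$, and put $a=e^{H/2}ve^{-H/2}$. Then:*

*1) $\|v-a\|^2\le\Delta$.*

*2) Every cut $P$ of $H$, of width $\gamma$, satisfies*
$$\min(\gamma,1)\max\{q_v(P),q_a(P)\}\le3\sqrt\Delta,\qquad(\gamma-1)q_a(P)^2\le\Delta,$$
$$(1-e^{-\gamma})q_v(P)^2\le|\langle\mu(v),P\rangle|.$$

*3) The number $\omega=-\langle\mu(v),\tilde H\rangle$ satisfies $\omega\ge\min(\Delta,\frac12)$ and $q_v(\tilde H)^2\le2\nu\omega$.*

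**Proof:**
Work in an eigenbasis of $H$. Since $\mu(a)=0$, we have $\langle\theta,x\rangle=\sum w_{ij}e^{d_{ij}}(x_i-x_j)$ for diagonal $x$. Therefore

$$\Delta=\sum w_{ij}(1-e^{d_{ij}}+d_{ij}e^{d_{ij}}),\qquad-\langle\mu(v),x\rangle=\sum w_{ij}(e^{d_{ij}}-1)(x_i-x_j).$$

The function $1-e^d+de^d$ dominates both $(e^{d/2}-1)^2$ and $e^d(|d|-1)$. This gives 1) and the second inequality in 2). Across the cut, corresponding entries of $v$ and $a$ differ by at least $\frac13\min(\gamma,1)$ times the larger modulus, which gives the first inequality. For the third take $x=P$.

By (2.3), $(e^{d_{ij}}-1)\tilde d_{ij}\ge\tilde d_{ij}^2/(2\nu)$, so $q_v(\tilde H)^2\le2\nu\omega$. Suppose that a cut of width above 1 has $\langle\theta,P\rangle\ne0$. Then $q_a(P)\ge1$, and

$$\omega=\sum w_{ij}e^{d_{ij}}(1-e^{-d_{ij}})\tilde d_{ij}\ge1-1/e>\tfrac12 .$$

Otherwise $\langle\theta,H\rangle=\langle\theta,\tilde H\rangle$, and (2.3) gives $\Delta=\sum w_{ij}(1-e^{d_{ij}})+\langle\theta,\tilde H\rangle\le\omega$. □

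We use a regularized Newton direction, as in Levenberg–Marquardt methods under an error bound [24]. On Hermitian elements of $\mathcal A$ define

$$\langle x,y\rangle_{v,\tau}=\mathrm{Re}\langle D_vx,D_vy\rangle+\tau^2\langle x,y\rangle.$$

The direction $u$ is given by $\langle u,x\rangle_{v,\tau}=-\langle\mu(v),x\rangle$ for all $x$. The decrement is $\lambda_\tau(v)=\|u\|_{v,\tau}$. A *Newton step of size* $\beta$ is the scaling by $I+\beta u/2$.

**Lemma 2** *Let $\Delta(v)<\infty$.*

*1) If $v$ is within distance $s\le\tau$ of a doubly stochastic tuple, then $\lambda_\tau(v)\le4s$.*

*2) If $\lambda_\tau(v)\le4\tau$ and $5\nu\tau\le\frac12$, then $\Delta(v)\le(5\nu\tau)^2$.*

*3) For $s\le\frac12$, at most $125\nu^2\Delta(v)/s^2$ Newton steps produce a scaling with $\Delta\le s^2$.*

**Proof:**
1) Let $v=a+\xi$ with $\mu(a)=0$. Then

$$\langle\mu(v),x\rangle=2\,\mathrm{Re}\langle D_vx,\xi\rangle-\langle[x,\xi],\xi\rangle, \tag{2.4}$$

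which is at most $2s\,q_v(x)+2s^2\|x\|$ in modulus.

2) For indecomposable $v$, Lemma 1 gives $\omega\le\lambda_\tau(2\nu\omega+\tau^2\nu^3)^{1/2}$. Hence

$$\min(\Delta,\tfrac12)\le2\nu\lambda_\tau^2+\nu^{3/2}\tau\lambda_\tau,$$

and the claim follows. For general $v$, append the $n^2$ matrix units multiplied by $t$. The new tuple is indecomposable, and both $\Delta$ and $\lambda_\tau$ converge to their values at $v$ as $t\to0$.

3) Take $\tau=s/(5\nu)$, $\lambda=\lambda_\tau(v)$ and $\beta=1/(8+8\lambda/\tau)$. Then $\|\beta u\|\le\frac18$. By (2.1), $H=2\ln(I+\beta u/2)$ satisfies $\|H-\beta u\|_{v,\tau}\le\beta\lambda/15$. Since $e^d\le1+d+d^2$ for $|d|\le1$,

$$f_v(H)-f_v(0)\le\langle\mu(v),H\rangle+q_v(H)^2\le-\beta\lambda^2/2 .$$

While $\lambda>4\tau$, the decrease is at least $\tau^2/5$. Once $\lambda\le4\tau$, we stop by 2). □

Put $\Psi_v(x)=\sum(v_kxv_k^*+v_k^*xv_k)$. The Hessian form $\mathrm{Re}\langle D_vx,D_vy\rangle$ is represented by the map $\mathcal H_vx=\frac12(\Psi_v(I)x+x\Psi_v(I))-\Psi_v(x)$. Its resolvent

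$$\mathcal E_{v,\tau}=\tau^2(\tau^2+\mathcal H_v)^{-1}$$

is self-adjoint, fixes $I$, and preserves positive semidefiniteness. Indeed, let $\xi$ be an eigenvector for the least eigenvalue $l$ of $x$. Then $\xi^*(\mathcal H_vx)\xi=-\xi^*\Psi_v(x-lI)\xi\le0$. So $\tau^2x+\mathcal H_vx\succeq0$ forces $l\ge0$.

Now fix a doubly stochastic $a$ and write $D=D_a$, $q=q_a$. Then

$$D^*D=1-\Psi_a, \tag{2.5}$$

so $D^*D$ commutes with $x\mapsto x^*$. If $a$ is indecomposable, it follows that $\ker D=\mathbb CI$. Also $q(\theta)=\sqrt2\,\|\theta\|$.

Suppose that $D$ has no singular value in $(\rho,\sigma)$, where $\rho\le\sigma/2$. Call the span of the right singular vectors with values at most $\rho$ *slow*, and its orthogonal complement *fast*. Let $E$ project $\mathcal A$ orthogonally onto the slow space. Let $\Pi$ project $\mathcal V$ orthogonally onto the complement of $D(\text{fast})$. Thus $\Pi D=DE$, and this map has norm at most $\rho$.

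Fix an orthonormal Hermitian basis $e_i$ of $\mathcal A$ containing $I/\sqrt\nu$, and put

$$y_i=Ee_i,\qquad c=\sum y_i^2\succeq I/\nu,\qquad F(w)=c^{-1}\sum y_iwy_i .$$

Note that $q(y_i)$ and $q(c^{-1})$ are $O(\rho)$.

**Lemma 3** *Let $x\in\mathcal A$ and $w\in\mathcal V$.*

*1) Left and right multiplication by $x$ commute with $E$ and $\Pi$ up to an error $2q(x)/\sigma$.*

*2) $\|F([x,w])\|\le Cq(x)\|w\|/\sigma$ and $\|\Pi F(Dx)\|\le C\rho\,q(x)/\sigma$.*

**Proof:**
1) Let $L$ be either multiplication and let $\mathcal D=\begin{pmatrix}0&D^*\\D&0\end{pmatrix}$. The Leibniz rule and $q(x^*)=q(x)$ give $\|[\mathcal D,L]\|\le q(x)$. The spectral projection of $\mathcal D$ for $[-\rho,\rho]$ is $Q=E\oplus\Pi$. The map $Z=(1-Q)LQ$ satisfies $\mathcal DZ-Z\mathcal D=(1-Q)[\mathcal D,L]Q$. Hence $\sigma\|Z\|\le\rho\|Z\|+q(x)$. The block $QL(1-Q)$ is treated in the same way.

2) Since $Eu=\sum\mathrm{tr}(y_ju)y_j$, cyclicity of the trace gives $\sum E(y_ix)\otimes y_i=\sum y_i\otimes E(xy_i)$. Therefore, for any matrix or tuple $w$,

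$$\sum y_i[x,w]y_i=\sum(z_iwy_i-y_iwz_i'),\qquad z_i=(1-E)(y_ix),\quad z_i'=(1-E)(xy_i).$$

By 1), $z_i$ and $z_i'$ have norm at most $2q(x)/\sigma$. This proves the first bound.

Taking $w=I$ shows that $z:=\sum z_iy_i$ equals $\sum y_iz_i'$. Taking $w=a$ and commuting $a$ with the $y_i$ then gives $F(Dx)=D(c^{-1}z)+O(\rho q(x)/\sigma)$. Finally, $\|\Pi D\|\le\rho$. □

Given approximations $\hat E$ and $\hat\Pi$ of $E$ and $\Pi$, we define

$$W=\hat\Pi\Big(\hat c^{-1}\sum_ix_i[x_i,v]\Big),\qquad x_i=\hat Ee_i,\quad\hat c=\sum_ix_i^2. \tag{2.6}$$

## 3 Finding a starting point

For a tuple $Z$ of matrices put $M_Z(A)=\sum A_k\otimes Z_k$. We need a quantitative version of the fact that such a matrix can be made invertible. The Wronskian argument below follows Guruswami and Kopparty [10] and its use for noncommutative rank by Chatterjee et al. [5]. The last step is a quantitative form of the regularity lemma of Ivanyos, Qiao and Subrahmanyam [14]. Related hitting lists are constructed in [21]. What we need beyond these works is a uniform bound on the inverse.

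**Lemma 4** *With $\mathrm{poly}(n)$ operations one can construct a list of tuples $Z$ of $p\times p$ matrices, with $p\le C$ and $\|Z\|\le\Gamma$, such that every doubly stochastic $A$ has $\|M_Z(A)^{-1}\|\le\Gamma$ for some $Z$ in the list.*

**Proof:**
Polynomials are normed by their coefficient vectors. We use the following *dominant term principle*. Let $c_0,\dots,c_J\ge0$ be not all zero, and let $K\ge2$. Then there are $R\in[1,K^{2J+2}]$ and $j$ such that $c_iR^i\le c_jR^j/K$ for all $i\ne j$. Indeed, the largest maximizing index is nondecreasing in $R$. So it is the same at three consecutive powers of $K$, and the middle one will do.

*Step 1. The Wronskian of orthonormal polynomials of degree at most $C$ has norm at least $1/\Gamma$.*

Let $p_I$ be the maximal minors of the coefficient matrix, indexed by sets $I$ of exponents. Let $|I|$ be the sum of the exponents in $I$. Apply the principle to $c_j=\max\{|p_I|:|I|=j\}$, and let $I$ attain the dominant term. Since $\sum|p_{I'}|^2=1$, we have $|p_I|\ge1/\Gamma$ when $K\le\Gamma$.

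By Cramer's rule, the span has a basis $g_i=z^i+\sum_{j\notin I}c_{ij}z^j$, $i\in I$, with $|c_{ij}|R^{j-i}\le1/K$. The Wronskian of the monomials $z^i$ at $z=1$ is a nonzero integer. Thus, for a suitable $K=2^{\mathrm{poly}(n)}$, the Wronskian of the $R^{-i}g_i(Rz)$ has modulus at least $\frac12$ at $z=1$. Undoing the rescaling and multiplying by $p_I$ proves the claim.

*Step 2. A rectangular tuple.*

Put $\ell=2n(m+1)+1$. Let $p$ be the least power of two with $p\ge(n+1)\ell$, and put $d=p-\ell$ and $s=n(d+3)$. Let $\mathrm{jet}_kf$ be the first $s$ Taylor coefficients of $f$ at the point $k\in\{1,\dots,m\}$. The jets of the polynomials $z^d\chi$ with $\deg\chi<ms-p$ form a subspace of codimension $p$ in $\mathbb C^{ms}$. For $\deg f<d$, let $Z_k^0f\in\mathbb C^p$ be the projection of $(0,\dots,\mathrm{jet}_kf,\dots,0)$ onto its orthogonal complement.

We claim that all $nd$ singular values of $M_{Z^0}(A)$ are at least $K^{-2n-1}$, for a large enough $K=2^{\mathrm{poly}(n)}$. In the rest of this step $\Gamma$ does not depend on $K$.

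Suppose not. Then there are $\mathbb C^n$-valued polynomials $\xi,\chi$, of degrees below $d$ and $ms-p$, with

$$\|\mathrm{jet}_k(z^d\chi-A_k\xi)\|\le\sqrt nK^{-2n-1}\quad\text{for all }k,$$

where the coefficient matrix of $\xi$ has largest singular value 1. The two coefficient matrices have at most $2n$ singular values. So there is $\sigma=K^{-j}$, $0\le j\le2n$, such that none lies in $[\sigma/K,\sigma)$. Discard those below $\sigma$. The jets are now at most $\Gamma\sigma/K$.

Let $P_1,P_2$ project onto the ranges of the new coefficient matrices of $\chi,\xi$. Denote their ranks by $r_1$ and $r_2\ge1$. The coordinates of $z^d\chi$ and $\xi$ span a space $\mathcal U$ of dimension $r=r_1+r_2$. For $u\in\mathbb C^n$, the polynomial $u^*(z^d\chi-A_k\xi)\in\mathcal U$ has squared norm at least

$$\sigma^2\big(\|P_1u\|^2+\|P_2A_k^*u\|^2\big).$$

This is at least $\sigma^2\|u\|^2$ on the range of $P_1$. Put $\delta=1$ if $r_2>r_1$, and $\delta=0$ otherwise. If $\delta=1$, double stochasticity gives $\sum_k\|(I-P_1)A_kP_2\|^2\ge1$. Then, for one $k$, the bound $\sigma^2\|u\|^2/C$ holds on a subspace of dimension $r_1+1$.

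Thus for each $k$ the space $\mathcal U$ has an orthonormal basis in which $\rho_k$ members have $\|\mathrm{jet}_k\|\le\Gamma/K$, where $\sum\rho_k=mr_1+\delta$. The Wronskian $w$ of an orthonormal basis is unique up to a phase. Its first $\rho_k(s-r)$ Taylor coefficients at $k$ are therefore at most $\Gamma/K$. Also, $w$ is divisible by $z^{r_1(d-r)}$ and has degree at most $r_2d+r_1(d+ms-p)$. The number of these conditions exceeds the degree by at least

$$\delta(s-r)+r_1\big(p-(m+1)r\big)-r_2d\ \ge\ \delta(s-2n)+r_1(d+1)-r_2d\ >\ 0 .$$

Hermite interpolation gives $\|w\|\le\Gamma/K$. For large $K$ this contradicts Step 1.

*Step 3. A square tuple.*

Pad the $Z_k^0$ with zero columns to size $p\times p$. Since $nd>(n-1)p$, some minor of $M_{Z^0}(A)$ of order $(n-1)p+1$ has modulus at least $1/\Gamma$.

Let $U,V$ be the clock and shift matrices of order $p$; their entries are computable by square roots. Expand $Z_k^0=\sum_{0\le i,j<p}z_{kij}U^iV^j$ and put

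$$Z_k(x,y)=\sum z_{kij}x^iy^jU^iV^j,\qquad M=M_{Z(x,y)}(A).$$

Call a matrix polynomial *graded* if it has the form $\sum x^iy^jB_{ij}\otimes U^iV^j$. Products of graded polynomials are graded.

Let $\xi(x,y)\ne0$ be a polynomial vector of degree at most $np^2$ in each variable, and let $\beta=\|M\xi\|/\|\xi\|$. Pad $\xi$ with zero columns to size $np\times p$. It is then a sum $\sum_{i,j<p}\Xi_{ij}U^iV^j$ with graded $\Xi_{ij}$. The terms are orthogonal both before and after multiplication by $M$. So some graded $\Xi\neq0$ satisfies $\|M\Xi\|\le\beta\|\Xi\|$.

Each monomial term of $\Xi$ is a multiple of an isometry. Apply the dominant term principle with $|x|=R$ and $|y|=R^{np^2+1}$. On the resulting torus the least singular value of $\Xi(x,y)$ is at least $\|\Xi\|/\Gamma$. Hence $M$ has $p$ singular values at most $\Gamma\beta$ there, and its minors of order $(n-1)p+1$ are at most $\Gamma\beta$. By the maximum principle the same bound holds at $(1,1)$. Therefore $\beta\ge1/\Gamma$.

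Let $m_j$ be the largest norm of a minor of $M$ of order $j$, with $m_0=1$. For $j<np$, add one column to a submatrix attaining $m_j$, and let $\xi$ consist of the signed maximal minors. Then $\|\xi\|\ge m_j$, while each entry of $M\xi$ is zero or a minor of order $j+1$. So $m_{j+1}\ge m_j/\Gamma$, and $\|\det M\|\ge1/\Gamma$. By interpolation, $|\det M|\ge1/\Gamma$ at some point of $\{0,\dots,np^2\}^2$. The tuples $Z(x,y)$ on this grid form the list. □

Write $M_Z(A)^{-1}$ as a $p\times p$ array of $n\times n$ blocks $B_{ij}$. Under $A_k\to LA_kR$ they transform as $B_{ij}\to R^{-1}B_{ij}L^{-1}$.

**Theorem 1** *With $\mathrm{poly}(n)$ operations one can detect that $\phi=-\infty$ or find a scaling $v$ with $\|v\|^2=n$ and $\Delta(v)\le C$.*

**Proof:**
For each $Z$ in the list with $M_Z(A)$ invertible, put $S(X)=\sum B_{ij}T(X)B_{ij}^*$. Scaling the data replaces $S$ by a similar map. If $\phi>-\infty$, we may scale the data arbitrarily close to a doubly stochastic tuple. So, by Lemma 4, the spectral radius of $S$ is below a known $\Gamma_1=2^{\mathrm{poly}(n)}$ for some $Z$. For this $Z$ the linear system $X=I+S(X)/\Gamma_1$ has a unique solution, and it is positive definite. If this happens for no $Z$, we declare $\phi=-\infty$.

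Given such $Z$ and $X$, scale with $RR^*=X$ and $L^*L=T(X)^{-1}$. The new data satisfy $\sum A_kA_k^*=I$ and $\sum B_{ij}B_{ij}^*\preceq\Gamma_1I$. Hence $|\det M_Z(A)|\ge1/\Gamma$. For any further $L,R$,

$$|\det L\det R|^p\,|\det M_Z(A)|=|\det M_Z(LAR)|\le(\Gamma\|LAR\|)^{np}.$$

So, for the new data, $\Phi(RR^*,L^*L)\ge\|LAR\|^2-n\ln\|LAR\|^2-C\ge-C$, while $\Phi(I,I)=n$. □

## 4 Minimizing the augmented barrier

### 4.1 Long step

Let $v$ be indecomposable with $\Delta(v)\le s^2$, where $s\le\frac14$. For a parameter $\zeta\in(0,1)$ put

$$\kappa=\zeta^{-3\nu},\qquad\beta=\kappa^{-2},\qquad\eta=\beta^{3\nu},\qquad\tau=s/\eta .$$

The *long step* has three parts.

1. Compute $W$ by (2.6), with $\hat E=\mathcal E_{v,\tau}$ and $\hat\Pi=\tau^2(\tau^2+D_vD_v^*)^{-1}$.
2. Put $S(x)=\hat E(\sum W_k^*xW_k)$ and $G=\sum_{j<\nu}(\zeta s)^{-2j}S^j(I)$. Let $v'=gvg^{-1}$, where $g^*g=G$.
3. Obtain $v''$ from $v'$ by a Newton step of size 1 with parameter $\tau$.

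**Lemma 5** *Let $a$ be as in Lemma 1 and let $\zeta\le1/C$. If $D_a$ has no singular value in $(\eta s,s/\eta^2)$, then $v''$ is within distance $O(\zeta s)$ of a doubly stochastic tuple.*

**Proof:**
Use the notation of Lemma 3 with $\rho=\eta s$ and $\sigma=s/\eta^2$. Put $\xi=v-a$, so that $\|\xi\|\le s$ and $\|D_v-D\|\le2s$.

For any linear map $B$, the maps $(1+B^*B)^{-1}$ and $(1+BB^*)^{-1}$ are diagonal blocks of the inverse of $\begin{pmatrix}1&-B^*\\B&1\end{pmatrix}$. So they are 1-Lipschitz in $B$. It follows that

$$\hat E=E+O(\eta),\qquad\hat\Pi=\Pi+O(\eta).$$

The singular values of $D_v$ on Hermitian elements are at most $3s$ or at least $\sigma/2$. Since $\tau^2/\sigma=s$, we also have $q(\hat Ex)=O(s\|x\|)$.

Call $x$ *$K$-tame* if $\|x\|\le K$ and $q(x)\le Ks$. By Lemma 3, multiplication by such an $x$ commutes with $E$ and $\Pi$ up to $2K\eta^2$.

*Step 1. The tuple $\Pi\xi$ is almost strictly triangular.*

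Call a cut of $H$ *wide* if $e^{-\gamma/2}\le\beta$. The wide cuts split the space into blocks with projections $Q_1,Q_2,\dots$, ordered by increasing eigenvalues. By Lemma 1, a wide cut has $q_v(P),q_a(P)\le3s<1$, so the $Q_i$ are $C$-tame. Moreover, $\|(I-P)aP\|\le3\beta s$. By (2.2) the same bound holds for $Pa(I-P)$, and in this corner the entries of $\xi$ are no larger than those of $a$. Hence

$$\|Q_i\xi Q_j\|\le3\beta s\qquad(i>j).$$

For a diagonal block, choose an eigenvalue $h_0$ in it. Put $h=Q_ie^{-(H-h_0)/2}$ and $h'=Q_ie^{(H-h_0)/2}$. Then $Q_i\xi Q_i=Q_i(Dh)h'$. The eigenvalues of $h$ and $h'$ are at most $\beta^{-\nu}$, and they jump by at most $\beta^{-\nu}\min(\gamma,1)$ across a cut of width $\gamma$. By Lemma 1 both matrices are $C\beta^{-\nu}$-tame. Since $\|\Pi D\|\le\eta s$, we get $\Pi(Q_i\xi Q_i)=O(\beta^{-2\nu}\eta s)=O(\beta s)$. Commuting $\Pi$ with the $Q_i$ gives

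$$\Pi\xi=U+O(\beta s),\qquad U=\sum_{i<j}Q_i(\Pi\xi)Q_j .$$

*Step 2. The tuple $W$ approximates $\Pi\xi$.*

We have $[x_i,v]=Dx_i+[x_i,\xi]=O(s)$ and $\Pi Dx_i=O(\eta s)$. Moving $\Pi$ past $c^{-1}$ and the $y_i$, we obtain

$$W=c^{-1}\sum y_i[y_i,\Pi\xi]+O(\eta s)=\Pi\xi-F(\Pi\xi)+O(\eta s).$$

Each term $w=Q_i(\Pi\xi)Q_j$ of $U$ equals $[Q_i,w]$. So $F(U)=O(\eta^2s)$ by Lemma 3. Thus $W$ differs from both $\Pi\xi$ and $U$ by $O(\beta s)$.

*Step 3. Scaling by $g$ shrinks this part.*

Let $R_j=\sum_{i\ge j}Q_i$. If $x=R_jxR_j$, then $\sum U_k^*xU_k$ is supported on $R_{j+1}$. Therefore

$$S(x)=R_{j+1}x'R_{j+1}+O(\beta s^2\|x\|),\qquad\|x'\|\le s^2\|x\|.$$

Since $\|S\|=O(s^2)$ and $R_{\nu+1}=0$, iteration gives $\|S^\nu(I)\|\le C^\nu\beta s^{2\nu}\le(\zeta s)^{2\nu}$. The map $S$ is positive, so

$$G\succeq I,\qquad S(G)\preceq(\zeta s)^2G .$$

Every term of $G$ is in the range of $\hat E$, so $G$ is $\kappa$-tame. The Newton step commutes with unitary scalings, and we may therefore assume $g=G^{1/2}$. By (2.1), $g$, $g^{-1}$ and $G^{-1}$ are $\kappa$-tame too. In particular $(1-\hat E)G^{-1}=O(\eta)$, and

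$$\|gWg^{-1}\|^2=\Big\langle G^{-1},\sum W_k^*GW_k\Big\rangle=\langle G^{-1},S(G)\rangle+O(\kappa\eta s^2)=O(\zeta^2s^2).$$

The tuple $\xi'=v'-a=(Dg)g^{-1}+g\xi g^{-1}$ has norm at most $s'=2\kappa s$. Moreover,

$$\Pi\xi'=(\Pi Dg)g^{-1}+g(\Pi\xi)g^{-1}+O(\kappa^2\eta s)=gWg^{-1}+O(\kappa\beta s)=O(\zeta s).$$

*Step 4. The Newton step removes the rest.*

By Step 3, $\xi'=D(z_1+iz_2)+O(\zeta s)$ with fast Hermitian $z_1,z_2$. By (2.5), $\mathrm{Re}\langle Dx,iDz_2\rangle=0$ for Hermitian $x$. Hence $q(z_j)\le s'$ and $\|z_j\|\le s'/\sigma$. By Lemma 2, the Newton direction at $v'$ satisfies $\|u\|\le4s'/\tau$ and $q(u)=O(s')$.

Insert (2.4) into the Newton equation and replace $D_{v'}$ by $D$. For all Hermitian $x$ we get

$$\langle x,u+2z_1\rangle_{a,\tau}=O\big(\zeta s+\|u\|s'+s'^2/\tau+\tau\|z_1\|\big)\,\|x\|_{a,\tau}=O(\zeta s)\|x\|_{a,\tau}.$$

Thus $D(u+2z_1)=O(\zeta s)$, and

$$v''=v'+\tfrac12[u,v'](I+u/2)^{-1}=a+iDz_2+O(\zeta s)=e^{iz_2}ae^{-iz_2}+O(\zeta s).$$

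The tuple $e^{iz_2}ae^{-iz_2}$ is doubly stochastic. □

### 4.2 Path-following scheme

The scheme maintains a scaling with $\Delta\le s^2$ and a step length $b\in\{b_0,2b_0,4b_0,\dots\}$. Here $b_0\ge1$ is a sufficiently large multiple of $\ln\nu$. Only $e^{-b}$ is stored, so changing $b$ costs a squaring or a square root.

> **Initialization.** Reach $s=\frac14$ by Theorem 1 and Lemma 2. Set $b=b_0$.
>
> **Iteration.** Try the long step with $\zeta=e^{-2b}$. Put $t=e^{-b}s/(5\nu)$.
> - If $v''$ is defined and $\lambda_t(v'')\le4t$, accept it, replace $s$ by $e^{-b}s$, and double $b$.
> - Otherwise, if $b>b_0$, halve $b$.
> - Otherwise make a *short step*: halve $s$ by at most $500\nu^2$ Newton steps.

**Theorem 2** *For arbitrary $A_1,\dots,A_m$ and $\epsilon\in(0,\frac14)$, one can detect that $\phi=-\infty$, or find $X,Y\succ0$ with $\Phi(X,Y)\le\phi+\epsilon$, in $\mathrm{poly}(n)\,(m+\ln\ln(1/\epsilon))$ operations. The method is deterministic, and the only roots it extracts are square roots.*

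**Proof:**
Assume first that the data are indecomposable. By Lemma 2 the scheme preserves $\Delta\le s^2$. We stop when $s^2\le\epsilon$.

All doubly stochastic scalings are unitarily equivalent, so the singular values of $D_a$ do not change during the process. Let $\Sigma$ consist of $\ln4$ and the numbers $\ln(1/\sigma)$, where $\sigma$ runs over the positive singular values. Let $\delta$ be the distance from $\ln(1/s)$ to $\Sigma$, and put $J=72\nu^2$. By Lemmas 5 and 2, a long step is accepted whenever $\delta\ge Jb$.

The inequality $\delta\le2Jb$ holds throughout. It holds initially. An accepted step increases $\delta$ by at most $b$ and doubles $b$. A rejection implies $\delta<Jb$, so the inequality survives halving $b$ or making a short step.

An accepted step with $\delta\in[2^i,2^{i+1})$ therefore advances $\ln(1/s)$ by at least $2^i/(2J)$. Such positions lie in at most $2|\Sigma|$ intervals of length $2^i$. So there are at most $C$ such steps for each $i\ge0$, and at most $C$ accepted steps with $\delta<1$. Since $\delta\le\ln(1/\epsilon)$, the total is at most $C\ln\ln(1/\epsilon)$. Short steps occur only when $\delta<Jb_0$, so there are at most $C$ of them. Halvings of $b$ do not outnumber accepted steps. Each iteration costs $\mathrm{poly}(n)$ operations.

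For general data, start from the scaling $v$ of Theorem 1. Append the $n^2$ matrix units multiplied by $e^{-\nu\gamma_0/2}$, where $e^{-\gamma_0}=\epsilon/\Gamma$. The extended tuple is indecomposable, and we may assume that its value of $\Delta$ is at most $\gamma_0-2$. Let $H$ and $a$ be given by Lemma 1 for this tuple.

Every cut of width at least $\gamma_0$ has $q_a(P)<1$. So (2.2) gives $q_a(P)^2\le Ce^{-\gamma_0}$ for such a cut. An entry of the appended part of $a$ either crosses one of these cuts or has squared modulus at most $e^{-\gamma_0}$. Thus the appended part has squared norm at most $Ce^{-\gamma_0}$.

Run the scheme on the extended tuple until $s^2\le e^{-\gamma_0}$. The corresponding scaling of $v$, padded with zeros, is then within $Ce^{-\gamma_0/2}$ of a doubly stochastic tuple. By Lemma 2 it has $\Delta\le Ce^{-\gamma_0}\le\epsilon$. □

## 5 Finding the analytic center

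The smallest positive singular value of $D_a$ can be arbitrarily small, so Theorem 2 alone does not locate the center. We shall enlarge the small singular values one at a time. For this we need a version of (2.6) that commutes *exactly* with scaling. The obstacle is the adjoint $v^*$, which we replace by a rational function of $v$.

### 5.1 Replacing the adjoint

Fix the bound $\Gamma$ of Lemma 4 and a tuple $Z$ from its list. Let $b_{ij}(v)$ be the blocks of $M_Z(v)^{-1}$, placed in the lower left corner of a $\nu\times\nu$ matrix. A *word* is an alternating product $b\,v\,b\cdots v\,b$ of at most $\nu^2$ matrices $b_{ij}$ and $v_k$. Every word satisfies $w(gvg^{-1})=g\,w(v)g^{-1}$.

**Lemma 6** *There is $K_1=2^{\mathrm{poly}(n)}$ with the following property. Let $a$ be doubly stochastic, $\|M_Z(a)^{-1}\|\le4\Gamma$ and $0<\alpha\le\frac12$. Then some tuple $\varphi$ of linear combinations of words, with coefficient norm at most $\alpha^{-K_1}$, satisfies $\|\varphi(a)-a^*\|\le\alpha$.*

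**Proof:**
Let $\mathcal B$ be the unital algebra generated by $\theta$, the $a_k$ and the $b_{ij}$. Regard $\mathcal B$ as a subspace of $\mathbb C^\nu\otimes\mathbb C^\nu$ invariant under left multiplication. Invariance under $\theta$ splits it as $U_1\oplus U_2$. Invariance under the blocks of $M_Z(a)$ and of its inverse gives $\dim U_1=\dim U_2$. Now (2.2), applied to $a\otimes I$, shows that the subspace is invariant under the $a_k^*$. It contains $I$, so $a_k^*\in\mathcal B$. Hence each $a_k^*$ is a combination of at most $\nu^2$ words.

The triples $(a,Z,b)$ with $a$ doubly stochastic, $\|Z\|\le\Gamma$, $\|b\|\le4\Gamma$ and $M_Z(a)b=I$ form a compact set. Let $\Lambda(\alpha)$ be the least coefficient bound that gives error $\alpha$ for all these triples, with at most $\nu^2$ words per component. It is nonincreasing, and it is finite by compactness.

The graph of $\Lambda$ is defined by a formula with a bounded number of quantifier blocks. The number of variables, the degrees and the coefficient lengths in this formula are $\mathrm{poly}(n)$. By effective quantifier elimination [3, Theorem 14.16], the graph is a Boolean combination of sign conditions on integer polynomials in $(\alpha,\Lambda)$ whose degrees and coefficient lengths are at most $K_0=2^{\mathrm{poly}(n)}$. This bound does not depend on the number of atoms in the formula.

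The graph has empty interior, so each of its points is a zero of one of these nonzero polynomials. For $\alpha\le2^{-K_0-2}$, the leading coefficient of that polynomial in $\Lambda$ has modulus at least $\alpha^{K_0}/2$. Cauchy's bound for roots gives $\Lambda(\alpha)\le\alpha^{-3K_0}$. For larger $\alpha$, use $\Lambda(\alpha)\le\Lambda(\alpha^{K_0+2})$. □

### 5.2 Closing a spectral gap

For an indecomposable tuple, let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $D_a$ at its doubly stochastic scaling. Its *center* is the matrix $e^H$ of Lemma 1, defined up to a positive factor.

**Lemma 7** *There is $K=2^{\mathrm{poly}(n)}$ with the following property. Let $v$ be indecomposable, $0<t\le\frac12$, and*
$$\Delta(v)\le t^{2K},\qquad\sigma_r\ge t,\qquad0<\sigma_{r+1}\le t^K .$$
*Given $v,r,t$, one can compute in $\mathrm{poly}(n)$ operations an indecomposable tuple $v^+$ with $\sigma_{r+1}\ge t^K$, whose center is within a factor $e^{\pm t}$ of the center of $v$.*

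**Proof:**
In this proof $\lesssim$ and $O(\cdot)$ hide factors $t^{-\mathrm{poly}(n)}$. Take $\alpha=t^N$, where the polynomial $N$ is large compared with all these exponents. Put $\Lambda=\alpha^{-K_1}$ and $K=N(K_1+2)$. Use Lemma 3 with $\rho=\sigma_{r+1}$ and $\sigma=t$. Both $\rho$ and $\|v-a\|$ are at most $\alpha^2/\Lambda$.

*Step 1. A substitute for $v^*$.*

Choose $Z$ in the list to minimize $\|M_Z(v)^{-1}\|$. Then $\|M_Z(a)^{-1}\|\le4\Gamma$. Let $\varphi$ minimize

$$\|\varphi(v)-v^*\|^2+(\alpha/\Lambda)^2\|\varphi\|^2,$$

where $\|\varphi\|$ is the coefficient norm. By Lemma 6 the minimum is at most $5\alpha^2$. We need only the value $v^\#=\varphi(v)$, which is

$$v_k^\#=\mathcal K(\mathcal K+\alpha^2/\Lambda^2)^{-1}v_k^*,\qquad\mathcal K=\sum_{\text{words}}w(v)\langle w(v),\cdot\,\rangle .$$

The map $\mathcal K$ is computed by a linear recursion on the length of the words.

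Put $a^\#=\varphi(a)$. Then $(a,a^\#)$ is the conjugate of $(v,v^\#)$ by $e^{H/2}$. We have $\|\varphi\|\le3\Lambda$, so by the Leibniz rule

$$\|a^\#-a^*\|\lesssim\alpha,\qquad\|[y,a^\#]\|\lesssim\Lambda q(y)\quad(y\in\mathcal A). \tag{5.1}$$

*Step 2. An equivariant $W$.*

For a linear map $B$, let $s_j(B)$ be the $j$th elementary symmetric function of its eigenvalues. Following Decell [7], put

$$\pi(B)=s_r(B)^{-1}\sum_{j=0}^rs_{r-j}(B)(-B)^j .$$

If $B$ has rank $r$ and $s_r(B)\ne0$, then $\pi(B)$ projects onto its kernel along its range. Let $D^\#w=\sum[w_k,v_k^\#]$. Define $W$ by (2.6) with

$$\hat E=\pi(D^\#D_v),\qquad\hat\Pi=\pi(D_vD^\#).$$

The tensor $\sum e_i\otimes e_i$ is dual to the trace form, so it is invariant under conjugation. Hence $W$ is a rational function of $(v,v^\#)$ that commutes with scaling. From now on we analyze it at $(a,a^\#)$, although we compute it at $(v,v^\#)$.

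The map $D_0=D(1-E)$ has rank $r$. It satisfies $\|D-D_0\|=\rho$, $\|D^\#-D_0^*\|\lesssim\alpha$ and $s_r(D_0^*D_0)\ge t^{2r}$. So, within distance $O(\alpha)$ of $(D_0,D_0^*)$, the functions $\hat E$ and $\hat\Pi$ of $(D,D^\#)$ and their first derivatives are $O(1)$. Also $D_0\,\pi(D^\#D_0)=0$ and $\pi(D_0D^\#)D_0=0$. Therefore

$$\hat E=E+O(\alpha),\qquad\hat\Pi=\Pi+O(\alpha),\qquad\|D\hat E\|,\ \|\hat\Pi D\|,\ \|W\|\lesssim\rho. \tag{5.2}$$

*Step 3. For every slow $y$,*

$$\|[y,W]-Dy\|\lesssim\alpha\,q(y). \tag{5.3}$$

The error here is relative, even when $q(y)$ is far smaller than $\rho\|y\|$.

Put $\xi=Dy$. By equivariance, $[y,W]$ is the derivative of $W$ in the direction $(\xi,[y,a^\#])$. By (5.1), the derivatives of $x_i$, $\hat c^{-1}$ and $\hat\Pi$ in this direction are $O(\Lambda\|\xi\|)$. Since $Dx_i=O(\rho)$,

$$[y,W]=\hat\Pi\Big(\hat c^{-1}\sum x_i\big([x_i,\xi]+D\dot x_i\big)\Big)+O(\Lambda\rho\|\xi\|).$$

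Write $\hat c^{-1}x_iD\dot x_i=D(\hat c^{-1}x_i\dot x_i)-D(\hat c^{-1}x_i)\,\dot x_i$. By (5.2) these terms also contribute $O(\Lambda\rho\|\xi\|)$. Hence $[y,W]=\Pi\xi-\Pi F(\xi)+O(\alpha\|\xi\|)$. Now $\Pi\xi=\xi$, and $\Pi F(\xi)=O(\rho\|\xi\|)$ by Lemma 3. This proves (5.3). Taking a singular vector for $\rho$ gives $\|W\|\ge\rho/3$.

*Step 4. If an orthogonal projection $P=y+z$ has slow part $y$ and fast part $z$, then*

$$|\langle[P,W],W\rangle|\lesssim\alpha q(y)^2+\rho\|z\|q(y)+\rho^2\|z\|^2. \tag{5.4}$$

The map $[P,\cdot]$ is self-adjoint and equals its own cube. So the left side is $|\langle[P,\chi],\chi\rangle|$, where

$$\chi=[P,W]=Dy+O(\alpha q(y)+\rho\|z\|).$$

Since $q(y)\lesssim\rho$, it suffices to prove $|\langle[y,Dy],Dy\rangle|\lesssim\|z\|q(y)^2$. This is trivial if $\|z\|>\frac1{10}$.

Otherwise round the eigenvalues $l_i$ of $y$ to numbers $p_i\in\{0,1\}$, obtaining a projection $P'$. Let $w_{ij}$ be the weights (2.1) of $a$ in this eigenbasis. Since $q(P')\le2q(y)<1$, (2.2) gives $\sum w_{ij}(p_i-p_j)=0$. Thus

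$$\langle[y,Dy],Dy\rangle=\sum w_{ij}\big[(l_i-l_j)^3-(p_i-p_j)\big].$$

Each bracket is at most $C\|z\|(l_i-l_j)^2$ in modulus, which proves (5.4).

*Step 5. Estimating $\rho$.*

We cannot read $\rho$ from the norm of the computed $W$, because $e^{H/2}$ may be arbitrarily ill-conditioned. Instead put

$$S_W(x)=\sum W_k^*xW_k,\qquad\Psi^\#(x)=\sum\big(v_k^*xv_k+v_k^{\#*}xv_k^\#\big),$$

$$S=\pi(1-\Psi^\#)\,S_W\,\pi(1-\Psi^\#),\qquad\hat\rho=\max_{1\le j\le2n^2}|s_j(S)|^{1/(2j)} .$$

Scaling replaces $S$ by a similar map on $\mathcal A$, so $\hat\rho$ is the same at $v$ and at $a$. We claim that $\rho\lesssim\hat\rho\lesssim\rho$.

The upper bound follows from (5.2). For the lower bound, (2.5) and (5.1) give $S=S_0+O(\alpha\rho^2)$ at $a$, where $S_0=\mathcal E_{a,\alpha}S_W\mathcal E_{a,\alpha}$ is a positive map. Let $\omega$ exceed the spectral radius of $S_0$. Then $e^G:=\sum_j\omega^{-j}S_0^j(I)$ satisfies $S_0(e^G)\preceq\omega e^G$.

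Let $G_i$ be the rank-one projections of an eigenbasis of $G$. Apply the last inequality of (2.3) with the nonnegative weights $\langle S_0(G_i),G_j\rangle$. This yields

$$\nu\omega\ge\langle S_0(e^G),e^{-G}\rangle\ge\|W\|^2+\langle[x,W],W\rangle,\qquad x=\mathcal E_{a,\alpha}\tilde G .$$

Here $\|x\|\lesssim1$ and $q(x)\lesssim\alpha$. By (2.1), a cut $P=y+z$ of $x$ of width $\gamma$ satisfies $\gamma\|z\|\le\gamma q(P)/t\le q(x)/t\lesssim\alpha$. Summing (5.4) over the cuts gives $|\langle[x,W],W\rangle|\lesssim\alpha\rho^2$.

So the spectral radius of $S_0/\rho^2$ is $\gtrsim1$, and some $|s_j(S_0/\rho^2)|$ is $\gtrsim1$. Passing to $S$ changes this coefficient by $O(\alpha)$. The claim follows.

*Step 6. The new tuple.*

Put $\beta=\alpha/\hat\rho$, so that $\alpha\lesssim\beta\rho\lesssim\alpha$. Let $v^+=(v,\beta W)$, which is indecomposable because it contains $v$. Its conjugate by $e^{H/2}$ is $a^+=(a,\beta W)$, with $W$ now evaluated at $a$. Write $q_+$ for $q_{a^+}$.

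For $x=y+z$ with $y$ slow and $z$ fast, we have $q_+(x)\ge t\|z\|$. By (5.3), $\beta q(y)\le2q_+(x)+O(\alpha\|z\|)$. Thus

$$\beta q(y)+\|z\|\lesssim q_+(x). \tag{5.5}$$

Together with (5.4), this shows that every orthogonal projection satisfies

$$|\langle\mu(a^+),P\rangle|=\beta^2|\langle[P,W],W\rangle|\lesssim\alpha\,q_+(P)^2 .$$

By the last inequality in Lemma 1(2), all cuts of the minimizer $H^+$ of $f_{a^+}$ have width $O(\alpha)$. We may therefore normalize $H^+$ so that $\|H^+\|\lesssim\alpha$. The center of $v^+$ is $e^{H/2}e^{H^+}e^{H/2}$, which is within a factor $e^{\pm t}$ of $e^H$.

Finally, (5.5) gives $q_+(x)\gtrsim\alpha\|x\|$ on the span of the fast space and a singular vector for $\rho$. This span has dimension $r+1$. Scaling by $e^{H^+/2}$ changes singular values by a factor of at most 2. So $v^+$ has $\sigma_{r+1}\ge\alpha^2\ge t^K$. □

### 5.3 Complexity of the analytic center

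**Theorem 3** *Let $A_1,\dots,A_m$ be indecomposable and let $\epsilon\in(0,\frac14)$. A deterministic method using $\mathrm{poly}(n)\,(m+\ln\ln(1/\epsilon))$ operations finds $X,Y$ such that, for some minimizer $(\bar X,\bar Y)$ of (1.2),*
$$(1-\epsilon)\bar X\preceq X\preceq(1+\epsilon)\bar X,\qquad(1-\epsilon)\bar Y\preceq Y\preceq(1+\epsilon)\bar Y .$$

**Proof:**
Put $t_1=\epsilon/8$ and $t_{r+1}=t_r^K/4$. We make rounds $r=1,\dots,2n^2-2$. At the start of round $r$ the current tuple has $\sigma_r\ge t_r$. This is true for $r=1$, since $\sigma_1\ge\sqrt2$.

In round $r$, use Theorem 2 to find a scaling $v$ with $\sqrt{\Delta(v)}\le t_r^K/10$. Then $\|D_v-D_a\|\le t_r^K/5$. Test whether the $(r+1)$st singular value of $D_v$ is at least $t_r^K/2$; this is an inertia computation. If so, then $\sigma_{r+1}\ge t_{r+1}$ already. If not, then $0<\sigma_{r+1}\le t_r^K$. In that case replace $v$ by the tuple $v^+$ of Lemma 7, and reduce the number of its components to $n^2$.

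At the end, all positive singular values are at least $t=t_{2n^2-1}$. Every projection $P\ne0,I$ then has $q_a(P)\ge t/2$. Compute a scaling with $\sqrt\Delta\le t^2/(6\nu)$. By Lemma 1(2), its center is within a factor $e^{\pm t}$ of $I$.

The semidefinite order is preserved by congruence. So the accumulated $g^*g$ is within a factor $e^{\pm\sum t_r}$ of a center of the original data, and $\sum t_r\le\epsilon/4$.

Every requested accuracy is at least $\epsilon^{2^{\mathrm{poly}(n)}}$. Such numbers are formed by $\mathrm{poly}(n)$ squarings, and their double logarithms exceed $\ln\ln(1/\epsilon)$ by at most $\mathrm{poly}(n)$. The bound follows from Theorem 2. □

## 6 Applications

### 6.1 Semidefinite scaling without positivity

Let $T$ be self-adjoint and indecomposable. Then $\Phi(X,Y)=\Phi(Y,X)$, and uniqueness gives $\bar Y=c\bar X$. So $\sqrt c\,\bar X$ is the global minimizer of

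$$\tfrac12\langle T(X),X\rangle-\ln\det X .$$

Theorem 3 computes it with relative accuracy $\epsilon$ in the stated number of operations. This covers (1.1) for any indecomposable family of Hermitian $A_k$, although the problem need no longer be convex.

For a fully indecomposable nonnegative matrix $Q$, take one $A_k$ for each entry, equal to $\sqrt{Q_{ij}}$ times the corresponding matrix unit. Theorem 3 then gives the Sinkhorn scaling factors with relative accuracy $\epsilon$.

### 6.2 Capacity and Brascamp–Lieb constants

Minimizing over $Y$ gives $\phi=n+\ln\mathrm{cap}(T)$, where $\mathrm{cap}(T)=\inf_X\det T(X)/\det X$. Theorem 2 therefore computes the capacity of any square completely positive map within a factor $e^\epsilon$. The reduction in [9] transfers this to Brascamp–Lieb constants with rational exponents. The cost is then polynomial in the dimensions and in the common denominator of the exponents, and doubly logarithmic in the accuracy.

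### 6.3 Kronecker covariance estimation

For square matrix samples $A_k$, the negative log-likelihood of the matrix normal model is (1.2), up to normalization [2]. If the sample tuple is indecomposable over $\mathbb C$, Theorem 3 computes the maximum likelihood estimate with relative accuracy $\epsilon$. The cost does not depend on how close the sample is to a decomposable one.

## 7 Discussion

### 7.1 The double logarithm is necessary

**Theorem 4** *Consider a method that uses arithmetic, comparisons and real roots of bounded order. Suppose that its only initial numbers are the data, a fixed finite set of rational constants, and an integer $\ell$ specifying $\epsilon=2^{-2^\ell}$. There is a fixed indecomposable instance with $n=5$ on which the task of Theorem 3 requires $\Omega(\ell)$ operations.*

**Proof:**
Let $Q$ have first row $(1,\frac12,\frac13,\frac14,\frac15)$ and all other entries 1, and encode it as in Section 6.1. At the center, $x=\bar Y_{11}/(4\bar Y_{22})$ satisfies $\sum_{j=1}^5x/(x+j)=1$, that is,

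$$4x^5+45x^4+170x^3+225x^2-120=0 .$$

This polynomial is irreducible by Eisenstein's criterion at 5. It has one positive root and one root between each pair of consecutive poles, so all its roots are real. An irreducible rational polynomial with only real roots can have a root expressible by real radicals only if its degree is a power of two [13]. Hence the method never computes $x$ exactly.

After $N$ operations with roots of order at most $J$, the computed ratio has degree $O(J^N)$ and logarithmic height $O(2^N\ln\ell)$. By Liouville's inequality it differs from $x$ by at least $\exp(-O((2J)^N\ln\ell))$. So $N=\Omega(\ell)$. □

### 7.2 Scope of the results

Like the finite methods of [20], ours are measured by the number of operations on real numbers. They use neither rounding to an integer nor an exact eigendecomposition. We have not analyzed rounding errors. In particular, the thresholds in Section 5 can have exponentially many digits, so Theorem 3 is not a polynomial bound on bit operations. The polynomials in $n$ are large and have not been optimized.

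The integrality in (2.2) is used throughout, so arbitrary real marginals are not covered. Theorem 3 assumes indecomposability, which guarantees that the center exists and is unique up to a scalar.

The problem (1.1) is easy because it is uniformly well conditioned at an explicit point. The problem (1.2) has no such uniform bound, even at its center. Its finite complexity comes instead from the fact that the flat directions are approximate symmetries, which can be detected and removed by linear algebra. Whether the same is possible for tensor scaling remains open.
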